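# When Does Active Learning Help Model Aggregation? An Answer for Every Dictionary and Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic active learning of a convex aggregate of $M$ classifiers and their negations, under losses such as the squared, logistic and exponential loss. The dictionary and the distribution of unlabeled points are arbitrary and known. Two concave programs, which use no labels, define numbers $D_1\le D_2$. Passive learning needs $\tilde\Theta(D_2/\epsilon)$ labels to reach excess risk $\epsilon$. We give a stochastic mirror descent algorithm that needs only $\tilde O(D_1/\epsilon)$ labels, taken from a stream of essentially the passive length. On every instance this is optimal among adaptive learners that can respect caps on the weights. Without caps, and even with unrestricted output, no learner saves more than the square of the factor that our algorithm saves, or uses fewer labels than the $4/5$ power of its label count, up to logarithms. Both limits are attained. Hence one can compute in polynomial time, before buying any label, whether active learning can substantially improve the minimax label complexity.

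## 1 Introduction

Boosting and related methods predict with a weighted vote of simple models. Unlabeled points on which to evaluate the models are usually plentiful, but fitting the weights takes labels, and labels are costly. An active learner tries to lower this cost by choosing which points to label.

Let $P$ be a distribution with full support on a finite set $\mathcal X$. Let $b=(b_1,\dots,b_M):\mathcal X\to[-1,1]^M$ be a dictionary of models, with $b_1$ taking values in $\{-1,+1\}$. If all models are $\pm1$-valued, finiteness is no restriction, because a point can be identified with its vector of votes. The convex aggregates of the models and their negations are
$$f_w=\langle w,b\rangle,\qquad w\in\mathcal W=\{w\in\mathbb R^M:\|w\|_1\le1\}.$$
Labels $y\in\{-1,+1\}$ have an arbitrary unknown conditional law. The risk of $f$ is $R(f)=\mathbb E L(yf(x))$.

**Assumption 1.** The loss satisfies $L'(0)=-1$ and $0<\alpha\le L''\le\beta$ on $[-1,1]$.

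After rescaling, this covers the squared, logistic and exponential losses. **We ask how many labels active learning can save for a given dictionary and a given $P$, and how to obtain that saving efficiently.**

Juditsky et al. (2005) showed that passive mirror descent has excess risk $O(\sqrt{\log M/T})$ after $T$ examples. Ganti (2015) introduced an active version, SMD-AMA, with excess risk $O(\sqrt{\log M/T^{1-\mu}})$ for a parameter $\mu\in[0,1)$. SMD-AMA saved labels in experiments, by amounts that varied widely between datasets. That paper left open an upper bound on the number of queries, and the trade-off between queries and risk.

To state our results we fix the learning model. A learner knows $P$, $b$, $L$ and $\epsilon$. An active learner picks points adaptively, and each query returns an independent label. Lower bounds in this model also apply to stream-based and pool-based learners.

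**Definition 1.** Each quantity below is the least label budget that guarantees expected excess risk at most $\epsilon$ for every conditional law.

- $N_{\rm pas}$: a passive learner competes with $\mathcal W$ and returns a point of $\mathcal W$.
- $N_{\rm prop}$: an active learner does the same.
- $N_{\rm imp}$: an active learner competes with $\mathcal W$ and may return any $\hat f:\mathcal X\to[-1,1]$.
- $N_{\rm cap}$: an active learner is told caps $\kappa\in[0,1]^M$ in advance. It competes with $\mathcal W_\kappa=\{w\in\mathcal W:|w_j|\le\kappa_j\ \forall j\}$ and returns a point of that set. The budget must suffice for every $\kappa$.

Clearly $N_{\rm imp}\le N_{\rm prop}\le N_{\rm cap}$. Throughout, $c,C>0$ depend only on $\alpha,\beta$, and the target accuracy is below a small constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide fixed powers of $\Lambda=\log(4M/\epsilon)$.

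**Contributions.** We define two efficiently computable numbers $D_1\le D_2$, depending on $(b,P,\epsilon)$, and prove that on every instance
$$N_{\rm pas}=\tilde\Theta(D_2/\epsilon),\qquad N_{\rm cap}=\tilde\Theta(D_1/\epsilon),\qquad N_{\rm imp}=\tilde\Omega\Big(\max\Big\{\frac{D_1^2}{D_2\epsilon},\Big(\frac{D_1}{\epsilon}\Big)^{4/5}\Big\}\Big).$$
Put $S=D_2/D_1$. Up to logarithms, our algorithm saves a factor $S$ over passive learning, and no learner saves more than $S^2$. Thus active aggregation helps by more than polylogarithmic factors exactly when $S$ is more than polylogarithmic. For unrestricted learners, both $S$ and $S^2$ occur as the true saving.

Section 2 defines $D_1$ and $D_2$. Sections 3 and 4 give the algorithm and its analysis, and Section 5 gives the lower bounds. Section 6 discusses earlier work, and Section 7 works out examples.

## 2 A brief introduction to ridge leverage scores

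Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_P$ for the norm and inner product of $L_2(P)$. Let $G=\mathbb E\,b(x)b(x)^\top$. For $\theta$ in the probability simplex $\Delta_M$, put $\Theta=\operatorname{diag}(\theta)$, $\tilde b=\Theta^{1/2}b$ and $\tilde G=\Theta^{1/2}G\Theta^{1/2}$.

**Definition 2.** The ridge leverage score of $x$ in the reweighted dictionary is
$$\tau_\theta(x)=\tilde b(x)^\top(\tilde G+\epsilon I)^{-1}\tilde b(x).$$
With $\sigma_\theta=1+\tau_\theta$, define
$$D_1=\max_{\theta\in\Delta_M}\big(\mathbb E\sqrt{\sigma_\theta}\big)^2,\qquad D_2=\max_{\theta\in\Delta_M}\mathbb E\,\sigma_\theta .$$

We have $1\le D_1\le D_2\le1+\min\{M,1/\epsilon\}$. We drop the subscript $\theta$ when it is fixed.

**Lemma 1.**

(i) We have
$$\tau_\theta(x)=\min_{s\in\mathbb R^M}\Big\{|s|^2+\frac1\epsilon\sum_j\theta_j\big(b(x)-G^{1/2}s\big)_j^2\Big\}.\tag{1}$$
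Let $s(x)$ be the minimizer and $u(x)=b(x)-G^{1/2}s(x)$. Then $\tau_\theta(x)$ is concave in $\theta$, with partial derivatives $u_j(x)^2/\epsilon$.

(ii) $\tau\le1/\epsilon$. Multiplying $\epsilon$ by $t\ge1$ multiplies $\sigma(x)$ by a factor in $[1/t,1]$.

(iii) Delete the coordinates with $\theta_j=0$. Let $J=(I+\tilde G/\epsilon)^{-1/2}$, $\phi=\epsilon^{-1/2}J\tilde b$ and $w[v]=\Theta^{1/2}Jv$. Then $|\phi|^2=\tau$ and $\mathbb E\phi\phi^\top=I-J^2$. For $w=w[v]$,
$$f_w=\sqrt\epsilon\,\langle v,\phi\rangle,\qquad |v|^2=\sum_j\frac{w_j^2}{\theta_j}+\frac{\|f_w\|^2}{\epsilon}.\tag{2}$$

(iv) $\sqrt\epsilon\,|\phi_j(x)|\le\min\big\{\sqrt{2\theta_j\sigma(x)},\ \sqrt{\theta_j}+\sqrt{(I-J^2)_{jj}}\big\}$.

*Proof.* Equation (1) is the value of a ridge regression with response $\tilde b(x)$ and design $\Theta^{1/2}G^{1/2}$. It is a minimum of affine functions of $\theta$ with a unique minimizer, which gives the rest of (i). Parts (ii) and (iii) follow from the definitions and $|\tilde b|\le1$.

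For (iv), write $\phi=\epsilon^{-1/2}\tilde b-(J^{-1}-I)\phi$. Since $(J^{-1}-I)^2\preceq\tilde G/\epsilon$ and $\tilde G_{jj}\le\theta_j$, we get $\sqrt\epsilon|\phi_j|\le\sqrt{\theta_j}(1+\sqrt\tau)$. This gives the first bound. The second follows from $\sqrt\epsilon\,\phi=\tilde b-(I-J)\tilde b$ and $(I-J)^2\preceq I-J^2$. ∎

By (i), both $\sqrt{D_1}$ and $D_2$ are maxima of concave functions.

## 3 Algorithm Design

For the squared loss, SMD-AMA queries according to the weighted variance of the votes at $x$. Formula (1) measures instead the part of the votes that the known correlations between the models cannot explain cheaply. We query according to the square root of this score.

**The query rule.** For $\rho\ge0$, let $\theta$ maximize the concave function $\Psi(\theta)=\mathbb E[\sigma_\theta+2\rho\sqrt{\sigma_\theta}]$ over $\Delta_M$. Set
$$p(x)=\frac{\sqrt{\sigma_\theta(x)}}{\sqrt{\sigma_\theta(x)}+\rho}.$$

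**Lemma 2.** If $0\le\rho\le D_2/\sqrt{D_1}$, then
$$\mathbb E\big[|s|^2/p\big]\le2D_2,\qquad\max_j\mathbb E\big[u_j^2/p\big]\le2\epsilon D_2.$$
If $\rho=D_2/\sqrt{D_1}$, then also $\mathbb Ep\le D_1/D_2$.

*Proof.* We have $\mathbb E[\sigma/p]=\mathbb E\sigma+\rho\,\mathbb E\sqrt\sigma\le2D_2$, and $|s|^2\le\sigma$. By Lemma 1(i), $\partial_j\Psi=\mathbb E[u_j^2/p]/\epsilon$. Optimality of $\theta$ and (1) give
$$\partial_j\Psi\le\sum_i\theta_i\,\partial_i\Psi\le\mathbb E[\tau/p]\le2D_2.$$
Finally, $\mathbb Ep\le\mathbb E\sqrt\sigma/\rho\le\sqrt{D_1}/\rho$. ∎

**Importance weighted gradients.** We split $b=G^{1/2}s+u$. The curvature of the risk absorbs estimation errors in the first part. The $\ell_1$ constraint controls errors in the second part, which we clip because it may have heavy tails. Below, $\operatorname{clip}_t$ truncates each coordinate to $[-t,t]$, and $\|v\|_G^2=v^\top Gv=\|f_v\|^2$.

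> **Algorithm 1: SMD-RLA** (Stochastic Mirror Descent with Root-Leverage Aggregation)
>
> Input: a nonempty closed convex set $W\subseteq\mathcal W$, and parameters $\epsilon,\rho$.
>
> 1. Compute $\theta,p,s,u$. Set $m=\lceil D_2\log(2M)/\epsilon\rceil$ and $K=\lceil(2\beta/\alpha)\log(1/\epsilon)\rceil$. Pick $w_0\in W$.
> 2. For $k=0,\dots,K-1$, perform Steps 3 to 5.
> 3. Receive $m$ fresh points $x_t\sim P$. Query $y_t$ with probability $p(x_t)$, and let $Q_t$ indicate a query.
> 4. Set $\displaystyle g_k=\frac1m\sum_{t}Q_t\,y_tL'(y_tf_{w_k}(x_t))\Big[G^{1/2}\frac{s(x_t)}{p(x_t)}+\operatorname{clip}_{D_2}\frac{u(x_t)}{p(x_t)}\Big]$.
> 5. Choose $w_{k+1}\in\arg\min_{w\in W}\ \langle g_k,w\rangle+\frac\beta2\|w-w_k\|_G^2$.
> 6. Return $w_K$.

For $W=\mathcal W_\kappa$ the running time is polynomial in $|\mathcal X|$, $M$ and $1/\epsilon$. The second derivatives of $\Psi$ are bounded by a polynomial in $1/\epsilon$, so the Frank–Wolfe method reaches duality gap $1$ in polynomially many steps (Jaggi, 2013). Such a gap changes the constant $2$ in Lemma 2 to $3$. The numbers $D_1,D_2$ are needed only up to constant factors and are computed in the same way.

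## 4 Excess Risk Analysis

**Theorem 1.** Let $0\le\rho\le D_2/\sqrt{D_1}$. For every conditional law, SMD-RLA satisfies
$$\mathbb ER(f_{w_K})\le\min_{w\in W}R(f_w)+C\epsilon.$$
It reads $O(D_2\epsilon^{-1}\log(2M)\log(1/\epsilon))$ points. For $\rho=D_2/\sqrt{D_1}$ it makes $O(D_1\epsilon^{-1}\log(2M)\log(1/\epsilon))$ queries in expectation. Consequently
$$N_{\rm pas}=\tilde O(D_2/\epsilon),\qquad N_{\rm cap}=\tilde O(D_1/\epsilon).$$

### 4.1 Proof of Theorem 1

Write $R(w)=R(f_w)$ and condition on $w_k$. The factor $\gamma=yL'(yf_{w_k}(x))$ satisfies $|\gamma|\le1+\beta$, and
$$\nabla R(w_k)=G^{1/2}\mathbb E[\gamma s]+\mathbb E[\gamma u].$$
Hence $g_k-\nabla R(w_k)=G^{1/2}e'+e''$, where $e'$ and $e''$ are the errors in estimating these two expectations.

The first estimate is unbiased, so Lemma 2 gives $\mathbb E|e'|^2\le CD_2/m\le C\epsilon$. Coordinate $j$ of the second has bias at most
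$$C\,\mathbb E\big[|u_j|\mathbf 1\{|u_j|>pD_2\}\big]\le C\,\mathbb E[u_j^2/p]/D_2\le C\epsilon.$$
It averages $m$ independent terms of size at most $CD_2$ and variance at most $C\epsilon D_2$. Bernstein's inequality and a union bound give
$$\mathbb E\|e''\|_\infty\le C\Big(\epsilon+\sqrt{\frac{\epsilon D_2\log(2M)}m}+\frac{D_2\log(2M)}m\Big)\le C\epsilon .$$

Let $w^*$ minimize $R$ over $W$, and put $r_k=\|w_k-w^*\|_G^2$. Assumption 1 gives
$$R(w_{k+1})-R(w^*)\le\langle\nabla R(w_k),w_{k+1}-w^*\rangle+\tfrac\beta2\|w_{k+1}-w_k\|_G^2-\tfrac\alpha2r_k.$$
Optimality in Step 5 gives
$$\langle g_k,w_{k+1}-w^*\rangle\le\tfrac\beta2\big(r_k-r_{k+1}-\|w_{k+1}-w_k\|_G^2\big).$$
Since $\|w^*-w_{k+1}\|_1\le2$,
$$\langle g_k-\nabla R(w_k),w^*-w_{k+1}\rangle\le\tfrac\alpha4r_{k+1}+|e'|^2/\alpha+2\|e''\|_\infty .$$
Put $U_k=R(w_k)-R(w^*)+\frac{2\beta-\alpha}4r_k$. Adding the three inequalities yields
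$$\mathbb EU_{k+1}\le\Big(1-\frac\alpha{2\beta}\Big)\mathbb EU_k+C\epsilon.$$
As $U_0\le C$, we get $\mathbb EU_K\le C\epsilon$.

For $\rho=0$ the algorithm is passive. For $\rho=D_2/\sqrt{D_1}$ the number of queries is binomial, with mean at most $\bar n=KmD_1/D_2$. It exceeds $2\bar n$ with probability at most $1/\bar n\le C\epsilon$, so imposing the hard budget $2\bar n$ adds at most $C\epsilon$ to the risk. Running the algorithm with $\epsilon/C$ and using Lemma 1(ii) finishes the proof. ∎

## 5 Lower Bounds

Let $\lambda_+(G)$ be the least nonzero eigenvalue of $G$.

**Theorem 2.** For every dictionary and every $P$, we have $N_{\rm cap}=\tilde\Omega(D_1/\epsilon)$. If $\epsilon\le\lambda_+(G)/M$, then also $N_{\rm prop}=\tilde\Omega(D_1/\epsilon)$.

**Theorem 3.** For every dictionary and every $P$, the following hold.

(a) For every $\theta\in\Delta_M$ and nonempty $A\subseteq\mathcal X$,
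$$N_{\rm imp}=\tilde\Omega\bigg(\frac{(\mathbb E[\mathbf 1_A\sqrt{\sigma_\theta}])^4}{\epsilon\,P(A)\,\mathbb E\sigma_\theta}\bigg).$$

(b) $N_{\rm imp}=\tilde\Omega(\max\{1/\epsilon,\,D_2^2\})$.

(c) $N_{\rm pas}=\tilde\Omega(D_2/\epsilon)$, even if the passive learner may return any function.

**Corollary 1.** On every instance, SMD-RLA reaches excess risk $\epsilon$ with
$$\tilde O\Big(\min\Big\{N_{\rm cap},\ \sqrt{N_{\rm imp}N_{\rm pas}},\ N_{\rm imp}^{5/4}\Big\}\Big)$$
labels. Moreover $N_{\rm pas}/N_{\rm imp}=\tilde O(S^2)$.

*Proof.* Theorem 3(a), with $A=\mathcal X$ and $\theta$ attaining $D_1$, gives $N_{\rm imp}=\tilde\Omega(D_1^2/(D_2\epsilon))$. Multiplying this bound by those in (b),
$$N_{\rm imp}^5=\tilde\Omega\Big(\frac{D_1^4}{D_2^2\epsilon^2}\cdot D_2^2\cdot\frac1{\epsilon^2}\Big)=\tilde\Omega\big((D_1/\epsilon)^4\big).$$
Now apply Theorems 1, 2 and 3(c). ∎

### 5.1 Tools

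We use two published results.

**Fact 1** (Ledoux and Talagrand, 1991, Theorem 6.21). Let $X_i$ be independent centered vectors in a normed space, with $\|X_i\|\le B$ and $\mathbb E\|\sum X_i\|\le B$. Then $\mathbb P(\|\sum X_i\|>CBt)\le2e^{-t}$ for all $t>0$.

**Fact 2** (Tropp, 2012). Let $X$ be a sum of independent positive semidefinite $\ell\times\ell$ matrices, each of norm at most $B$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EX$. Then $\mathbb P(\lambda_{\min}(X)\le\mu_-/2)\le\ell e^{-\mu_-/(8B)}$. Also $\mathbb P(\lambda_{\max}(X)\ge t)\le\ell\,2^{-t/B}$ for $t\ge2e\mu_+$.

All our priors have one form. Let $z_i\in\{-1,0,1\}$ be independent and symmetric, with $\mathbb P(z_i\ne0)=\pi_i\in(0,1/2]$. For functions $\xi_i$ on $\mathcal X$, put
$$\xi=\sum_iz_i\xi_i,\qquad V=\sum_i\pi_i\xi_i^2.$$
The following lemma is proved in the appendix.

**Lemma 3.** Let $W=\mathcal W_\kappa$, $\epsilon\le1$, $B\ge1$, and let $w$ be a vector depending on $z$. Suppose that:

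- (H1) $\mathbb E\langle\xi,f_w\rangle_P=\epsilon$ and $\mathbb E\|f_w\|^2\le4\epsilon$.
- (H2) For all $x$ and $t\ge1$, both $\mathbb P(|\xi(x)|>Bt)$ and $\mathbb P(w\notin BtW)$ are at most $2e^{-t}$.
- (H3) Every random element $\hat f$ of the learner's output set, however it depends on $z$, satisfies $\mathbb E\sum_iz_i^2\langle\xi_i,\hat f\rangle_P^2\le\lambda(\mathbb E\|\hat f\|^2+\epsilon)$.

If the label budget $n$ satisfies $n\lambda\max_xV(x)\le c\epsilon$, then for some conditional law the expected excess risk over $W$ is at least $c\epsilon/(B\log(2B/\epsilon))^2$. For passive learners, $\max_xV(x)$ may be replaced by $\mathbb EV$.

**Working accuracy.** We always have $B=O(\Lambda)$, so the lemma loses a factor $O(\Lambda^4)$ in accuracy. For a target accuracy $\bar\epsilon$ we therefore apply it with $\epsilon=C\Lambda^4\bar\epsilon$, where $\Lambda$ is evaluated at $\bar\epsilon$. By Lemma 1(ii), this changes the claimed bounds only by polylogarithmic factors. If $\epsilon>1$, those bounds are themselves polylogarithmic. They then hold because at least one label is needed to handle both $y=b_1(x)$ and $y=-b_1(x)$. In the rest of this section $\epsilon\le1$ is the working accuracy.

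As a first application, take one variable with $\pi_1=1/2$, $\xi_1=\sqrt{2\epsilon}\,b_1$ and $w=\sqrt{2\epsilon}\,z_1e_1$. Then $V=\epsilon$ and $\lambda=2\epsilon$, so
$$N_{\rm imp}=\tilde\Omega(1/\epsilon).\tag{3}$$

### 5.2 Proof of Theorem 2

**Step 1: a low-rank $\theta$.** We first find $\theta$ with
$$\mathbb E\sqrt{\sigma_\theta}=\tilde\Omega(\sqrt{D_1}),\qquad\operatorname{rank}\tilde G=\tilde O(1/\epsilon).\tag{4}$$
Let $\theta^*$ attain $D_1$. Let $\theta$ be the empirical distribution of $\lceil C\Lambda/\epsilon\rceil$ independent draws from $\theta^*$, so the rank condition holds.

Fix $x$ and put $a_j=(b_j(x),-G^{1/2}e_j)\in\mathbb R^{1+M}$, so $|a_j|^2\le2$. By (1),
$$\epsilon\,\sigma_\theta(x)=\min_s\,(1,s)^\top\Sigma_\theta\,(1,s),\qquad\Sigma_\theta=\sum_j\theta_j(\epsilon I+a_ja_j^\top).$$
After conjugation by $\Sigma_{\theta^*}^{-1/2}$, each sampled matrix has mean $I$ and norm at most $3/\epsilon$. By Fact 2, $\Sigma_\theta\succeq\Sigma_{\theta^*}/2$ with probability at least $1/2$. On that event $\sigma_\theta(x)\ge\sigma_{\theta^*}(x)/2$. Averaging over $x$ shows that some realization has $\mathbb E\sqrt{\sigma_\theta}\ge\sqrt{D_1}/3$.

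**Step 2: the prior.** Let $H=\mathbb E[\phi\phi^\top/\sqrt\sigma]$, with eigenvalues $h_1\ge h_2\ge\cdots$ and orthonormal eigenvectors $o_i$. Its trace is at least $\mathbb E\sqrt\sigma-1$. There is $k\le\operatorname{rank}\tilde G$ with
$$h:=kh_k\ge\frac{\operatorname{tr}H}{1+\log M}.$$
If $\mathbb E\sqrt\sigma\le2$ or $h^2\le\epsilon k$, then $D_1=\tilde O(1)$ by (4), and (3) suffices. Otherwise $h^2=\tilde\Omega(D_1)$, and $a:=2\sqrt{\epsilon k}/h\le2$. For $i\le k$ set
$$\pi_i=\frac12,\qquad\xi_i=a\,\frac{h_k}{h_i}\,\frac{\langle o_i,\phi\rangle}{\sqrt\sigma},\qquad w=w\Big[k^{-1/2}\sum_{i\le k}z_io_i\Big].$$
By (2), for every $v$,
$$\langle\xi_i,f_{w[v]}\rangle_P=ah_k\sqrt\epsilon\,\langle o_i,v\rangle=\frac{2\epsilon}{\sqrt k}\langle o_i,v\rangle.\tag{5}$$
Equations (2) and (5) give (H1). Also $\sum_i\xi_i(x)^2\le a^2$ for every $x$.

**Step 3: the caps.** Define $\kappa_j^2=(\theta_j/k)\sum_{i\le k}(Jo_i)_j^2$, with $\kappa_j=0$ off the support of $\theta$. Then $\sum_j\kappa_j^2/\theta_j\le1$. By Cauchy–Schwarz $\sum_j\kappa_j\le1$, so $\mathcal W_\kappa$ is a box.

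When $\kappa_j>0$, the ratio $w_j/\kappa_j$ is a combination of the $z_i$ with a unit coefficient vector. Hoeffding's inequality and a union bound therefore give (H2) with $B=C\sqrt\Lambda$.

Any output in $\mathcal W_\kappa$ equals $w[\hat v]$ for some $\hat v$, and (2) gives $|\hat v|^2\le1+\|\hat f\|^2/\epsilon$. By (5), (H3) holds with $\lambda=4\epsilon/k$. Thus $\lambda\max V\le8\epsilon^2/h^2$. Lemma 3 now requires $n\ge ch^2/\epsilon=\tilde\Omega(D_1/\epsilon)$.

**Step 4: removing the caps when $\bar\epsilon\le\lambda_+(G)/M$.** Take $\theta$ uniform. Every $b(x)$ lies in the range of $G$. At accuracy $\bar\epsilon$, for every $\theta'$,
$$\tau_\theta=b^\top(G+M\bar\epsilon I)^{-1}b\ge\tfrac12b^\top G^+b\ge\tfrac12\tau_{\theta'},\tag{6}$$
where the last step uses (1). Also $\operatorname{rank}G\le\operatorname{tr}G/\lambda_+(G)\le1/\bar\epsilon$. So (4) holds, and we use the prior of Step 2 with $W=\mathcal W$. Conditions (H1) and (H2) hold as before.

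Given any output $\hat w$, project it onto the range of $G$. This leaves $\hat f$ unchanged and gives $M|\hat w|^2\le\|\hat f\|^2/\bar\epsilon$. By (2) and (5), (H3) holds with $\lambda=(4\epsilon/k)(1+\epsilon/\bar\epsilon)=\tilde O(\epsilon/k)$. The conclusion follows as in Step 3. ∎

### 5.3 Proof of Theorem 3

An unrestricted learner can profit from any part of the signal that it finds. We therefore spread the signal's energy evenly over many directions. We apply the inverse transformation to the competing aggregate, which preserves its correlation with the signal.

**The prior.** Fix $\theta$ and put $d=\mathbb E\sigma$. For a weight function $\omega\ge0$ chosen below, let
$$\psi=\omega\phi,\quad\Gamma=\mathbb E\psi\psi^\top,\quad q=\operatorname{tr}\Gamma,\quad h=\mathbb E[\omega\tau],\quad Z=(I+d\Gamma/q)^{1/2},\quad a=\sqrt{\epsilon d}/h.$$
For $i$ in the support of $\theta$, let
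$$r_i=d\theta_i+(I-J^2)_{ii}+d\Gamma_{ii}/q,\qquad\pi_i=\tfrac12\min\{1,r_i\}.$$
Then $\sum_ir_i\le3d$. Since $(I-Z^{-1})^2\preceq(Z-I)^2\preceq d\Gamma/q$ and $(I-J)^2\preceq I-J^2$,
$$|(I-Z^{-1})e_i|,\ |(Z-I)e_i|,\ |(I-J)e_i|\le\sqrt{r_i}.\tag{7}$$
Put $\zeta_i=z_i/\sqrt{\pi_i}$, so that $\mathbb E\zeta\zeta^\top=I$. Define
$$\xi_i=\frac a{\sqrt{\pi_i}}\langle\psi,Z^{-1}e_i\rangle,\qquad w=w\big[Z\zeta/\sqrt d\big].$$
Then $\xi=a\langle\psi,Z^{-1}\zeta\rangle$ and $V\le a^2|\psi|^2$.

**Condition (H1).** By (2),
$$\mathbb E\langle\xi,f_w\rangle_P=a\sqrt{\epsilon/d}\;\mathbb E\langle\psi,\phi\rangle=\epsilon.$$
Both $\operatorname{tr}(I-J^2)$ and $\|Z-I\|_F^2$ are at most $d$. Hence
$$\mathbb E\|f_w\|^2=\frac\epsilon d\,\big\|(I-J^2)^{1/2}Z\big\|_F^2\le4\epsilon.$$

**Condition (H2) for $w$.** Write $JZ=I+E$, where $E=J(Z-I)+(J-I)$. By (7), $|Ee_i|\le2\sqrt{r_i}$. Since $\|\Theta^{1/2}v\|_1\le|v|$,
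$$\mathbb E\|w\|_1\le d^{-1/2}\Big(\sum_i\sqrt{\theta_i\pi_i}+\|E\|_F\Big)\le C.$$
The summand of $w$ that involves $z_i$ has $\ell_1$ norm at most $3\sqrt{r_i/(d\pi_i)}$. This is at most $3\sqrt6$, because $r_i/\pi_i=2\max\{1,r_i\}\le6d$. Fact 1 gives the required tail with $W=\mathcal W$ and $B=C$.

**Condition (H3).** Put $\lambda_0=a^2q/d$. The Gram matrix of the functions $\sqrt{\pi_i}\,\xi_i$ is $a^2Z^{-1}\Gamma Z^{-1}$. It is dominated by both $\lambda_0I$ and $a^2\Gamma$. Hence the operator $\sum_i\pi_i\,\xi_i\otimes\xi_i$ has norm at most $\lambda_0$, and $\|\xi_i\|^2\le2\lambda_0$.

Apply Fact 2 on the span of the $\xi_i$. The norm of $\sum_iz_i^2\,\xi_i\otimes\xi_i$ is at most $C\Lambda\lambda_0$, except with probability $\epsilon/M$. It is always at most $2M\lambda_0$. Since $\|\hat f\|\le1$, (H3) holds with $\lambda=C\Lambda\lambda_0$.

**Condition (H2) for $\xi$.** If $r_i\ge1$, then $|\xi_i|\le\sqrt2\,a|\psi|$. If $r_i<1$, then (7) gives $|\xi_i|\le\sqrt2\,a(|\psi_i|/\sqrt{r_i}+|\psi|)$. Also $\mathbb E|\xi(x)|\le a|\psi(x)|$. By Fact 1 it suffices to check that, at every point,
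$$a|\psi|\le C,\qquad a|\psi_i|\le C\sqrt{r_i}.\tag{8}$$

**Part (a).** If $\mathbb E[\mathbf 1_A\sqrt\sigma]\le2$, then Cauchy–Schwarz shows that the claimed bound is at most $4/\epsilon$, and (3) applies. Otherwise take $\omega=\mathbf 1_A/\sqrt\sigma$. Then
$$|\psi|\le1,\qquad q\le P(A),\qquad h\ge\tfrac12\mathbb E[\mathbf 1_A\sqrt\sigma]\ge1,\qquad a^2\le\epsilon d\le2.$$
The first bound of Lemma 1(iv) gives $a|\psi_i|\le\sqrt{2d\theta_i}\le\sqrt{2r_i}$, so (8) holds. Finally,
$$\lambda\max V\le C\Lambda a^4q/d\le C\Lambda\,\epsilon^2d\,P(A)/h^4.$$
Lemma 3 requires $n\ge ch^4/(\Lambda\epsilon\,d\,P(A))$, which is (a).

**Parts (b) and (c).** Let $\theta$ attain $D_2=d$. If $d<2$, use (3). Otherwise take $\omega=1$. Then $h=q=d-1$, so $a^2\le4\epsilon/d$ and $\lambda\le C\Lambda\epsilon/d$.

We have $|\phi|\le\epsilon^{-1/2}$, and the second bound of Lemma 1(iv) gives $|\phi_i|\le2\sqrt{r_i/\epsilon}$. So (8) holds. From $V\le a^2\tau$ we get $\max V\le4/d$ and $\mathbb EV\le4\epsilon$. Lemma 3 requires $n\ge cd^2/\Lambda$ for active learners and $n\ge cd/(\Lambda\epsilon)$ for passive ones. Together with (3), this proves (b) and (c). ∎

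## 6 Related Work

Tsybakov (2003) found the optimal passive rates of aggregation for the worst dictionary. The closest result for a fixed dictionary is due to Zhang (2013). He determined the minimax risk over an $\ell_1$ ball, up to logarithms, for every design in well-specified Gaussian regression. Our formula for $N_{\rm pas}$ is an agnostic, binary-label counterpart of that theorem. Our main contribution is the active theory.

Ridge leverage scores are due to Alaoui and Mahoney (2015). Chen and Price (2019) give optimal label bounds for linear regression with arbitrary real responses, and Gajjar et al. (2026) adapt leverage sampling to constrained regression. In our problem the mean leverage score governs passive learning, and the active saving comes from the square root. Root-leverage sampling appears in the asymptotic analysis of least squares by Ma et al. (2020). Sabato and Munos (2014) study the distribution-dependent gain of active linear regression. These results do not give lower bounds against all adaptive learners for a given convex hull.

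Hanneke and Yang (2010) proved negative results for active learning with convex losses. Castro et al. (2023) and Hanneke (2025) obtain savings for the zero-one loss from a gap between experts or from a small optimal error. The savings studied here require no condition on the labels.

Several of our tools are borrowed. Importance weighting follows Beygelzimer et al. (2009) and Ganti (2015). Lemma 2 is an equivalence argument in the style of Kiefer and Wolfowitz (1960). Reweighting by $\theta$ reflects the standard variational form of the $\ell_1$ norm, and Step 1 of Section 5.2 is Maurey's sampling method. The use of Assouad's method with a sparse prior against adaptive designs follows Arias-Castro et al. (2013).

## 7 Worked Examples

### 7.1 Comparison with Passive Learning

Consider decision stumps on rare features. Let $\mathcal X=\{0,\dots,M\}$, with $P(0)=1/2$ and $P(j)\propto j^{-\nu}$ for $j\ge1$, where $\nu\in(1,2)$ is fixed. Let $b_j(x)=2\cdot\mathbf 1\{x=j\}-1$. Put $k=\lceil\epsilon^{-1/(\nu+1)}\rceil$ and assume $M\ge2k$. Then, with constants that also depend on $\nu$,
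$$N_{\rm pas}=\tilde\Theta\big(\epsilon^{-(\nu+2)/(\nu+1)}\big),\qquad N_{\rm imp},N_{\rm prop},N_{\rm cap}=\tilde\Theta\big(\epsilon^{-3/(\nu+1)}\big).$$
So active learning improves the exponent, and the best possible saving is $\tilde\Theta(S)$.

To prove this, note that (2) implies
$$\tau_\theta(x)=\max_w\frac{f_w(x)^2}{\|f_w\|^2+\epsilon\sum_jw_j^2/\theta_j}.$$
We have $f_w(x)^2\le\|f_w\|^2/P(x)$ and $f_w(j)=f_w(0)+2w_j$. Hence $\sigma_\theta(0)\le3$ and $\sigma_\theta(j)\le C\min\{j^\nu,1+\theta_j/\epsilon\}$. Use the first bound for $j\le k$ and the second for $j>k$. This gives $D_2\le Ck$ and, by Cauchy–Schwarz, $D_1\le Ck^{2-\nu}$.

Conversely, let $\theta$ be uniform on $A=\{k+1,\dots,2k\}$. Taking $w=e_j-e_{j'}$ with distinct $j,j'\in A$ shows that $\tau_\theta\ge ck^\nu$ on $A$. Since $P(A)\asymp k^{1-\nu}$, we get $D_2\ge ck$. Theorem 3(a) gives $N_{\rm imp}=\tilde\Omega(k^{2-\nu}/\epsilon)$, and the claims follow.

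### 7.2 Number of Queries Vs Number of Points Seen

A learner that reads $T$ points from a stream can be run as a passive learner with $T$ labels. By Theorem 3(c), it needs $T=\tilde\Omega(D_2/\epsilon)$. SMD-RLA meets this bound and the label bound of Theorem 2 at the same time. Thus, for the capped problem with known $P$, there is no trade-off between queries and stream length beyond logarithmic factors.

### 7.3 Comparison with Improper Learners

We show that the square and the exponent $5/4$ in Corollary 1 cannot be improved. Take $L(t)=(1-t)^2/2$. Let $\chi_1\equiv1,\chi_2,\dots,\chi_k$ be the rows of a Hadamard matrix. Let $\mathcal X$ consist of two copies $A,A'$ of $\{1,\dots,k\}$, with $P$ uniform on each and $P(A')=1/k$. Set $b_1\equiv1$. For $j\ge2$, set $b_j=k^{-3/4}\chi_j$ on $A$ and $b_j=\chi_j$ on $A'$. Let $\epsilon=k^{-2}$.

The matrix $G$ is diagonal, with $G_{11}=1$ and $G_{jj}\in[1/k,2/k]$ for $j\ge2$. So $\epsilon\le\lambda_+(G)/M$. The quantity $b^\top G^{-1}b$ has order $\sqrt k$ on $A$ and order $k^2$ on $A'$. By (6), $D_1\asymp\sqrt k$ and $D_2\asymp k$. Therefore
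$$N_{\rm pas}=\tilde\Theta(k^3),\qquad N_{\rm prop}=\tilde\Theta(k^{5/2}).$$

We claim that $N_{\rm imp}=O(k^2)$. The normalized functions $\chi_j\mathbf 1_A$ and $\chi_j\mathbf 1_{A'}$ form an orthonormal basis of $L_2(P)$. Let $(\eta_j,\eta_j')$ be the coefficients of $\eta(x)=\mathbb E[y\mid x]$ in the $j$th plane. The model $b_1$ lies in the first plane. For $j\ge2$, the model $b_j$ lies in the $j$th plane, in the direction $(\sqrt\gamma,\sqrt{1-\gamma})$ with $\gamma\le k^{-1/2}$.

Make $n$ uniform queries in each of $A$ and $A'$. These give unbiased estimates $\hat\eta_j$ and $\hat\eta_j'$ with variances at most $1/n$ and $1/(kn)$. Let $\hat f$ have coefficients $(\hat\eta_1,\hat\eta_1')$ in the first plane and
$$\big((1-\sqrt{1-\gamma})\,\hat\eta_j+\sqrt\gamma\,\hat\eta_j',\ \ \hat\eta_j'\big)$$
in the others. The squared bias in plane $j\ge2$ is $(\sqrt{1-\gamma}\,\eta_j-\sqrt\gamma\,\eta_j')^2$. This is exactly the squared distance from $(\eta_j,\eta_j')$ to the line through $b_j$. The total variance is at most $5/n$. Hence
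$$\mathbb E\|\hat f-\eta\|^2\le\min_w\|f_w-\eta\|^2+5/n.$$
Clipping $\hat f$ to $[-1,1]$ only helps, which proves the claim. On this instance the best saving is $\tilde\Theta(S^2)$, and $N_{\rm imp}=\tilde\Theta(N_{\rm prop}^{4/5})$.

## 8 Conclusions and Discussions

For every symmetric dictionary and every known marginal, the mean of a reweighted ridge leverage score gives the passive label complexity. The squared mean of its square root gives the active label complexity under caps. Their ratio determines, up to squaring, what any active learner can gain in the worst case over label distributions.

**Proper learning without caps.** We have not proved that $N_{\rm prop}=\tilde\Theta(D_1/\epsilon)$ on every instance. It holds when $\epsilon\le\lambda_+(G)/M$, and whenever Theorem 3(a) matches Theorem 1, as in Section 7.1. In general we only place $N_{\rm prop}$ within the limits of Corollary 1. By Section 7.3, a proof of equality would have to use the requirement that the output be a convex aggregate.

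## Appendix A: Proof of Lemma 3

Let $t=C_0\log(2B/\epsilon)$ for a large constant $C_0$, and let $\delta=1/(2Bt)$. Given $z$, draw labels with conditional mean $\eta=\operatorname{clip}_{1/2}(\delta\xi)$. By (H2), $\mathbb E|\eta(x)-\delta\xi(x)|\le e^{-t}$ for every $x$. By Assumption 1, every $f:\mathcal X\to[-1,1]$ satisfies
$$\langle\eta,f\rangle_P-\tfrac\beta2\|f\|^2\le L(0)-R(f)\le\langle\eta,f\rangle_P-\tfrac\alpha2\|f\|^2.\tag{9}$$

**The best aggregate.** Let $\gamma=\min\{1,1/(4\beta)\}$ and $w'=\gamma\delta w\,\mathbf 1\{w\in BtW\}$, so $w'\in W$. By Hölder's inequality, (H1) and (H2), the event $w\notin BtW$ contributes at most $CBe^{-t/4}$ in absolute value to $\mathbb E\langle\xi,f_w\rangle_P$. So for large $C_0$, (9) gives
$$\mathbb E[L(0)-R(f_{w'})]\ge\gamma\delta^2(\epsilon-CBe^{-t/4})-e^{-t}-2\beta\gamma^2\delta^2\epsilon\ge\gamma\delta^2\epsilon/4.\tag{10}$$

**The learner.** Let $x_1,x_2,\dots$ be the queried points, and put $I_i=\mathbb E\sum_\ell\xi_i(x_\ell)^2$. Let $\mathbb P_{i,0}$, $\mathbb P_{i,+}$ and $\mathbb P_{i,-}$ be the laws of the transcript, including the learner's random choices, given $z_i=0,1,-1$.

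Two labels with means $\mu,\mu'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(\mu-\mu')^2$. Clipping is $1$-Lipschitz. Convexity of the divergence and the chain rule therefore give
$$\mathrm{KL}(\mathbb P_{i,0}\,\|\,\mathbb P_{i,\pm})\le\tfrac43\delta^2\,\mathbb E\Big[\sum_\ell\xi_i(x_\ell)^2\,\Big|\,z_i=0\Big]\le\tfrac83\delta^2I_i,$$
where we used $\mathbb P(z_i=0)\ge1/2$. The squared Hellinger distance is at most the divergence. By the triangle inequality,
$$\mathsf H_i^2:=\int\big(\sqrt{d\mathbb P_{i,+}}-\sqrt{d\mathbb P_{i,-}}\big)^2\le16\delta^2I_i.$$

Put $Y_i=\langle\xi_i,\hat f\rangle_P$. Cauchy–Schwarz gives
$$\mathbb E[z_iY_i]=\tfrac{\pi_i}2(\mathbb E_{i,+}Y_i-\mathbb E_{i,-}Y_i)\le\tfrac{\pi_i}2\mathsf H_i\sqrt{2\mathbb E_{i,+}Y_i^2+2\mathbb E_{i,-}Y_i^2}=\mathsf H_i\sqrt{\pi_i\,\mathbb E[z_i^2Y_i^2]}.$$
Now $\sum_i\pi_iI_i=\mathbb E\sum_\ell V(x_\ell)$. This is at most $n\max V$, or $n\,\mathbb EV$ for a passive learner, and hence at most $c\epsilon/\lambda$. Write $F=\mathbb E\|\hat f\|^2$. Summing over $i$ and using Cauchy–Schwarz and (H3),
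$$\mathbb E\langle\xi,\hat f\rangle_P\le4\delta\sqrt{c\epsilon(F+\epsilon)}.$$
By (9), for small $c$ and large $C_0$,
$$\mathbb E[L(0)-R(\hat f)]\le e^{-t}+4\delta^2\sqrt{c\epsilon(F+\epsilon)}-\tfrac\alpha2F\le e^{-t}+\delta^2\epsilon\Big(4\sqrt c+\frac{8c}\alpha\Big)\le\frac{\gamma\delta^2\epsilon}8.$$
Comparing with (10), the excess risk averaged over $z$ is at least $\gamma\delta^2\epsilon/8$. It is therefore at least this large for some value of $z$. ∎
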